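\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newcommand{\M}[1]{\boldsymbol{#1}}
\newcommand{\bS}{\M S}\newcommand{\bX}{\M X}\newcommand{\bI}{\M I_p}
\newcommand{\bG}{\M G}\newcommand{\bC}{\M C}\newcommand{\bH}{\M H}
\newcommand{\Sig}{\M\Sigma}\newcommand{\Th}{\M\Theta}
\newcommand{\Q}{\mathcal Q}\newcommand{\EW}{\mathcal{EW}}
\newcommand{\Spp}{\mathcal S_p^{++}}\newcommand{\R}{\mathbb R}
\newcommand{\eqd}{\stackrel{(d)}{=}}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Bet}{Beta}
\newtheorem{theorem}{Theorem}\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}\newtheorem{remark}{Remark}

\title{On exact conversions between Elliptical and\\ Inverse Elliptical Wishart distributions}
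\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A $p\times p$ matrix is drawn from an Elliptical Wishart distribution with $n$ degrees of freedom and an unknown center. We ask which Elliptical or Inverse Elliptical Wishart distributions, with $m$ degrees of freedom and the same center, can be simulated exactly from it. For arbitrary density generators, the answer is a scalar condition: the random scale of the target must be an independent multiple of the squared norm of $k$ entries of the whitened data matrix. For an Elliptical Wishart target, $k=mp$ if $0\le n-m\le p$, and $k=n+(p-1)(m-1)$ if $n-m>p$. Discarding columns is thus optimal until $p$ columns are lost, and never afterwards. Beyond this threshold, certain random scales shared by the columns can be removed exactly. For an Inverse Elliptical Wishart target, $k=n-(p-1)m$, so that each degree of freedom of the target costs $p-1$ degrees of freedom of the source. This second condition is always necessary. We prove it sufficient for $p\le11$, and for all but finitely many pairs $(n,m)$ in each larger dimension.
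\end{abstract}

\noindent\textbf{Keywords:} Elliptical Wishart $\cdot$ Inverse Elliptical Wishart $\cdot$ Comparison of experiments $\cdot$ Data thinning $\cdot$ Complete monotonicity.

\section{Introduction}

In many applications, a recording is stored or shared only through its covariance matrix. Elliptical Wishart distributions and their inverses are flexible models for such data. Ayadi, Bouchard and Pascal~\cite{ABP} showed that an Elliptical Wishart matrix is, up to congruence, a Normalized Wishart matrix times an independent random scale. They also showed that this scale, common to all the columns of the data, can prevent concentration however large the sample is. Estimation of the center is studied in~\cite{ABP2}.

It is natural to ask whether the scale can be changed after the fact. Can degrees of freedom be given up in return for a better density generator, possibly the Gaussian one? Can an Elliptical Wishart matrix be turned into an Inverse Elliptical Wishart matrix with the same center? The procedure may use auxiliary randomness, but it may not use the center. These are questions about Blackwell's order on statistical experiments~\cite{Blackwell,Torgersen}.

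This order is classical for location experiments, where Boll's theorem identifies it with the addition of independent noise~\cite{Boll,Lehmann}. After taking logarithms, this covers dimension $p=1$. Convolution criteria also exist for exponential families~\cite{Ehm,Torgersen}, which include the Wishart distribution but not the general elliptical case. Thinning a Wishart matrix with unknown center is treated in~\cite{Thin}, and matrix inversion is used for approximate reductions between Gaussian problems in~\cite{BB}. For elliptical models, the conversions that we know of consist in discarding columns, whose effect is described in~\cite{CHS}, and in multiplying by independent noise. To our knowledge, it has not been asked whether there are others.

The contributions of this paper are the following.
\begin{itemize}
\item A necessary and sufficient condition for converting one Elliptical Wishart distribution into another, with no assumption on the generators. New conversions appear exactly when more than $p$ degrees of freedom are given up.
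\item The corresponding condition between the Elliptical and Inverse Elliptical Wishart families. Its sufficiency is left open for finitely many pairs of degrees of freedom in each dimension $p\ge12$.
\item Explicit answers for the $t$- and Kotz models, and an algorithm that turns a non-Gaussian scale mixture of Wishart matrices into an exact Wishart matrix.
\end{itemize}

\begin{remark}
The new conversions come from two completely monotone functions on the positive definite cone, a subject developed by Scott and Sokal~\cite{SS}. Wei~\cite{Wei} recently proved that $P^{-\alpha}$ is completely monotone for hyperbolic polynomials $P$ in $D$ variables when $\alpha\ge4096D^2$. Our first function contains a positive power of the trace and is not of this form. The second is related by a Laplace transform in $s$ to $P^{-(n+m)/2}$, with $P=|\Th|(1+s\tr\Th^{-1})$. For $p=8$ we need $n+m\ge36$, where the general bound needs more than $10^7$. That bound is polynomial in $p$, however, and is the better one for large $p$.
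\end{remark}

Section~\ref{sec:prelim} fixes notations, and Section~\ref{sec:back} recalls the models and the known conversions. Section~\ref{sec:main} contains the main theorem, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:conc} concludes. The longer proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

Throughout, $p\ge2$ and $n,m\ge p$ are integers, and $a=np/2$. The cones of positive definite and positive semidefinite $p\times p$ matrices are $\Spp$ and $\mathcal S_p^+$. The determinant is $|\cdot|$, the Euclidean norm is $\|\cdot\|$, and $d^*\bS=|\bS|^{-(p+1)/2}d\bS$ is the congruence-invariant measure on $\Spp$. We write $(x)_z=\Gamma(x+z)/\Gamma(x)$, which is the rising factorial when $z$ is a nonnegative integer. The factors in a product of scalar random variables are independent.

\subsection{Reminders on Laplace and Mellin transforms}

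A finite function $\Phi$ on $\Spp$ is \emph{completely monotone} if $\Phi(\Th)=\int e^{-\tr(\Th\bX)}\mu_\Phi(d\bX)$ for a positive measure $\mu_\Phi$ on $\mathcal S_p^+$. This class is closed under products and, by the continuity theorem, under finite pointwise limits. For an integer $d\ge0$,
\begin{equation}\label{eq:riesz}
|\Th|^{-d/2}=\int e^{-\tr(\Th\bX)}R_d(d\bX),
\end{equation}
where $R_d$ is the image of $\pi^{-pd/2}d\bG$ on $\R^{p\times d}$ under $\bG\mapsto\bG\bG^\top$. If $d<p$, it is carried by singular matrices. If $d\ge p$, it has density $|\bX|^{(d-p-1)/2}/\Gamma_p(d/2)$ on $\Spp$~\cite{Muirhead}.

The law of a positive variable $Z$ is determined by its Mellin transform $E[Z^z]$, $z\in i\R$. For a neighborhood $U$ of $0$ in $i\R$, let $\mathcal M_U$ be the set of restrictions to $U$ of such transforms.

\begin{lemma}\label{lem:levy}
A pointwise limit of a sequence in $\mathcal M_U$ belongs to $\mathcal M_U$ if it is continuous at $0$.
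\end{lemma}
\begin{proof}
The characteristic functions of the variables $\log Z_j$ converge near $0$ to a function continuous at $0$. As in L\'evy's continuity theorem, their laws are tight. Any limit point has the required transform on $U$.
\end{proof}

For positive variables $Y$ and $T$, we say that $Y$ \emph{divides} $T$ if $T\eqd YZ$ for some positive $Z$ independent of $Y$.

\section{Background: elliptical models and their comparison}\label{sec:back}

\subsection{Elliptical and Inverse Elliptical Wishart distributions}

The distribution $\EW(n,\Sig,h)$ has density $\phi(\Sig^{-1}\bS)$ with respect to $d^*\bS$, where
\[
\phi(\M A)=\frac{\pi^{np/2}}{\Gamma_p(n/2)}\,|\M A|^{n/2}h(\tr\M A).
\]
Its second-order modular $\Q=\tr(\Sig^{-1}\bS)$ has density $\pi^{a}h(t)t^{a-1}/\Gamma(a)$, which can be any probability density on $(0,\infty)$. By~\cite[Theorem~1]{ABP}, $\bS\eqd\Q\,\Sig^{1/2}\M V\Sig^{1/2}$, where $\M V$ is a Normalized Wishart matrix independent of $\Q$. One writes $\bS\sim\EW^{-1}(n,\Sig,h)$ when $\bS^{-1}\sim\EW(n,\Sig^{-1},h)$.

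\subsection{Conversions}

We denote by $\EW(n,h)$ and $\EW^{-1}(n,h)$ the families obtained when $\Sig$ ranges over $\Spp$.

\begin{definition}
A \emph{conversion} of $(P_{\Sig})$ into $(P'_{\Sig})$ is a Markov kernel $K$ such that $\int K(\bS,\cdot)P_{\Sig}(d\bS)=P'_{\Sig}$ for every $\Sig$. If one exists, we write $(P_{\Sig})\succeq(P'_{\Sig})$.
\end{definition}

In that case, every risk function attainable with the second family, in any decision problem, is attainable with the first. For $1\le k\le np$, put
\begin{equation}\label{eq:Qk}
\Q_{(k)}=\Q B,\quad B\sim\Bet\Big(\frac k2,\frac{np-k}2\Big),\qquad\text{so that}\quad E[\Q_{(k)}^z]=E[\Q^z]\frac{(k/2)_z}{(a)_z},
\end{equation}
with $B=1$ if $k=np$. This is the law of the squared norm of $k$ entries of the whitened $p\times n$ data matrix~\cite{CHS}.

From $\bS$, one can regenerate a data matrix $\bS^{1/2}\bH$, with $\bH$ uniform among $p\times n$ matrices with orthonormal rows (see~\cite{Thin} for the Gaussian case). One can then keep $m$ columns and multiply by an independent scalar. This produces every Elliptical Wishart family with $m\le n$ degrees of freedom whose modular is divisible by $\Q_{(mp)}$. We call these conversions \emph{elementary}.

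\section{Conversions of Elliptical Wishart and Inverse Elliptical Wishart}\label{sec:main}

Define $(r_1,\dots,r_8)=(1,2,4,4,8,8,8,8)$, $r_{j+8}=16r_j$, and
\[
N_p=1+r_1+\dots+r_{p-1}.
\]
For $p=2,\dots,11$, this gives $N_p=2,4,8,12,20,28,36,44,60,92$. In this range, $N_p\le p^2$.

\begin{theorem}[Conversion criterion]\label{thm:main}
Let $\Q$ and $\Q'$ be the modulars of $\EW(n,h)$ and $\EW(m,g)$.
\begin{itemize}
\item[(i)] $\EW(n,h)\succeq\EW(m,g)$ if and only if $m\le n$ and $\Q_{(k)}$ divides $\Q'$, where
\begin{equation}\label{eq:k}
k=\begin{cases}mp&\text{if }n-m\le p,\\ n+(p-1)(m-1)&\text{if }n-m>p.\end{cases}
\end{equation}
\item[(ii)] If $\EW(n,h)\succeq\EW^{-1}(m,g)$, then
\[
k=n-(p-1)m
\]
is positive and $\Q_{(k)}$ divides $1/\Q'$. The converse holds if $p\le11$. It holds in every dimension if $n+m\ge N_p$.
\end{itemize}
\end{theorem}

\begin{remark}
The theorem also covers inverse sources. Inverting both matrices and the parameter shows that $\EW^{-1}(n,h)\succeq\EW^{-1}(m,g)$ is equivalent to the relation in (i). Likewise, $\EW^{-1}(n,h)\succeq\EW(m,g)$ is equivalent to the relation in (ii).
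\end{remark}

\begin{remark}
If $n-m\le p$, the elementary conversions reach every attainable target. If $n-m>p$, they never do. Indeed, $k-mp=n-m-p+1\ge2$, so $|(k/2)_z/(mp/2)_z|>1$ for imaginary $z\ne0$, and $\Q_{(mp)}$ cannot divide $\Q_{(k)}$.
\end{remark}

Section~\ref{sub:red} reduces the problem to an integral equation. Parts (i) and (ii) are proved in Sections~\ref{sub:ew} and~\ref{sub:iew}.

\subsection{Reduction to an integral equation}\label{sub:red}

Let $\mathcal F$ be the target family. We attach to it a scale $T$ and functions $F_z$:
\[
\begin{array}{lll}
\mathcal F=\EW(m,g):&T=\Q',&F_z(\Th)=|\Th|^{-(n-m)/2}(\tr\Th)^{-mp/2-z},\\[3pt]
\mathcal F=\EW^{-1}(m,g):&T=1/\Q',&F_z(\Th)=|\Th|^{-(n+m)/2}(\tr\Th^{-1})^{-mp/2+z}.
\end{array}
\]
The following statement plays the role of Boll's theorem.

\begin{proposition}\label{prop:red}
$\EW(n,h)\succeq\mathcal F$ if and only if there is a positive measure $\mu$ on $\Spp$, with $\int(\tr\bX)^{-a}\mu(d\bX)<\infty$, such that
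\begin{equation}\label{eq:key}
E[T^z]\,F_z(\Th)=E[\Q^z]\int\tr(\Th\bX)^{-a-z}\mu(d\bX),\qquad\Th\in\Spp,\ z\in i\R.
\end{equation}
\end{proposition}

\begin{proof}
The source $P_{\Sig}$ and the target $P'_{\Sig}$ have densities $\phi(\Sig^{-1}\bS)$ and $\phi'(\Sig^{-1}\bS)$ with respect to $d^*\bS$, where $\phi$ and $\phi'$ depend only on eigenvalues. We show that both properties are equivalent to the existence of a positive measure $\kappa$ on $\Spp$ with
\begin{equation}\label{eq:mix}
\phi'(\Th)=\int\phi(\Th\bX)\,\kappa(d\bX)\qquad\text{for almost every }\Th.
\end{equation}

Let $K$ be a conversion. It maps $\lambda=\int_0^\infty P_{t\bI}e^{-t}dt$ to $\lambda'=\int_0^\infty P'_{t\bI}e^{-t}dt$. These laws have densities $l,l'$ with respect to $d^*\bS$, which can be chosen positive and finite. Disintegrate $\lambda(d\bS)K(\bS,d\M Y)=\lambda'(d\M Y)K^*(\M Y,d\bS)$. For each $\Sig$, the conversion property gives
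\[
\phi'(\Sig^{-1}\M Y)=\int\phi(\Sig^{-1}\bS)\frac{l'(\M Y)}{l(\bS)}K^*(\M Y,d\bS)\qquad\text{for almost every }\M Y.
\]
By Fubini's theorem, there is a $\M Y$ for which this holds for almost every $\Sig$. The substitutions $\Th=\M Y^{1/2}\Sig^{-1}\M Y^{1/2}$ and $\bX=\M Y^{-1/2}\bS\M Y^{-1/2}$ give~\eqref{eq:mix}.

Conversely, assume~\eqref{eq:mix}. Integration against $d^*\Th$ shows that $\kappa$ is a probability. Take independent $\bC^{-1}\sim\kappa$, $\bS\sim P_{\bI}$ and a Haar orthogonal matrix $\M O$, and put $\tilde\bC=\M O\bC\M O^\top$. By~\eqref{eq:mix}, $\bC^{1/2}\M O^\top\bS\M O\bC^{1/2}\sim P'_{\bI}$. The matrix $\bS^{1/2}\tilde\bC\bS^{1/2}$ has the same eigenvalues and an orthogonally invariant law, so it too has law $P'_{\bI}$. Moreover, $(\Sig^{1/2}\bS\Sig^{1/2})^{1/2}$ equals $\Sig^{1/2}\bS^{1/2}$ times an orthogonal matrix, which the law of $\tilde\bC$ absorbs. Hence $\bS\mapsto\bS^{1/2}\tilde\bC\bS^{1/2}$ is a conversion.

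Finally, the densities of the modulars give, for constants $c,c'>0$,
\begin{align}
\int_0^\infty\phi(t\Th\bX)t^{z-1}dt&=c\,|\Th\bX|^{n/2}\tr(\Th\bX)^{-a-z}E[\Q^z],\notag\\
\int_0^\infty\phi'(t\Th)t^{z-1}dt&=c'\,|\Th|^{n/2}F_z(\Th)E[T^z].\label{eq:ray}
\end{align}
Put $\mu=(c/c')|\bX|^{n/2}\kappa$. By uniqueness of the Mellin transform on each ray, \eqref{eq:mix} is equivalent to~\eqref{eq:key} for almost every $\Th$ and all $z$. The case $z=0$ justifies the exchange of integrals and gives $\int(\tr\bX)^{-a}d\mu<\infty$. Both sides of~\eqref{eq:key} are then smooth in $\Th$, so it holds everywhere.
\end{proof}

Let $U=\{z\in i\R:E[\Q^z]\ne0\}$. Under~\eqref{eq:key}, $E[T^z]$ vanishes outside $U$. To deduce that $\Q_{(k)}$ divides $T$, it is therefore enough, by~\eqref{eq:Qk}, to prove that
\begin{equation}\label{eq:w}
w_k(z):=\frac{E[T^z]}{E[\Q^z]}\,\frac{(a)_z}{(k/2)_z}\quad\text{belongs to }\mathcal M_U.
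\end{equation}
The next lemma serves in the other direction.

\begin{lemma}\label{lem:suff}
Let $1\le k\le np$, and let $\Phi$ be a completely monotone function such that
\begin{equation}\label{eq:Phi}
\int_0^\infty\Phi(t\Th)t^{a+z-1}dt=\Gamma(k/2+z)F_z(\Th),\qquad\Th\in\Spp,\ z\in i\R.
\end{equation}
Then $\mu_\Phi$ is carried by $\Spp$ and
\begin{equation}\label{eq:muPhi}
\Gamma(k/2+z)F_z(\Th)=\Gamma(a+z)\int\tr(\Th\bX)^{-a-z}\mu_\Phi(d\bX).
\end{equation}
If moreover $\Q_{(k)}$ divides $T$, then $\EW(n,h)\succeq\mathcal F$.
\end{lemma}

\begin{proof}
Fubini's theorem gives~\eqref{eq:muPhi}. By~\eqref{eq:ray} and~\eqref{eq:Phi} at $z=0$, the functions $|\Th|^{n/2}\Phi(\Th)$ and $\phi'(\Th)$ have proportional integrals along rays. Hence
\[
\Gamma_p(n/2)\int|\bX|^{-n/2}\mu_\Phi(d\bX)=\int|\Th|^{n/2}\Phi(\Th)\,d^*\Th<\infty,
\]
and singular matrices carry no mass. If $T\eqd\Q_{(k)}Z$, then~\eqref{eq:key} holds for the measure defined by
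$\int f\,d\mu=\frac{\Gamma(a)}{\Gamma(k/2)}E\big[Z^{-a}\int f(\bX/Z)\mu_\Phi(d\bX)\big]$.
\end{proof}

\subsection{Elliptical Wishart target}\label{sub:ew}

\begin{proposition}[Complete monotonicity]\label{prop:cm1}
For every integer $d>p$, the function $|\Th|^{-d/2}(\tr\Th)^{(d-p+1)/2}$ is completely monotone.
\end{proposition}
\begin{proof}
The density of $R_d$ has a nonnegative fractional derivative of order $(d-p+1)/2$ in the direction $\bI$. See Appendix~\ref{app:ew}.
\end{proof}

\begin{proposition}[Necessity]\label{prop:nec1}
If $\EW(n,h)\succeq\EW(m,g)$, then $m\le n$, and~\eqref{eq:w} holds with $k$ given by~\eqref{eq:k}.
\end{proposition}
\begin{proof}
We localize~\eqref{eq:key} on suitable directions of $\bX$. See Appendix~\ref{app:ew}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Necessity is Proposition~\ref{prop:nec1}. For sufficiency, take
\begin{equation}\label{eq:Phi1}
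\Phi(\Th)=|\Th|^{-(n-m)/2}(\tr\Th)^{(k-mp)/2}e^{-\tr\Th}.
\end{equation}
A gamma integral gives~\eqref{eq:Phi}. The function $\Phi$ is completely monotone, by~\eqref{eq:riesz} if $n-m\le p$ and by Proposition~\ref{prop:cm1} otherwise. Lemma~\ref{lem:suff} applies.
\end{proof}

\subsection{Inverse Elliptical Wishart target}\label{sub:iew}

Here the construction starts from a fact about Gaussian samples.

\begin{lemma}\label{lem:trace}
Let $N\ge N_p$ be an integer. There is a Markov kernel from $\R^{p\times N}$ to $\R^N$ which, for every $\M M\in\Spp$, maps $N$ independent $\mathcal N_p(\M0,\M M)$ vectors to $N$ independent $\mathcal N(0,\tr\M M)$ variables.
\end{lemma}
\begin{proof}
We use induction on $p$ and Hurwitz--Radon matrices. See Appendix~\ref{app:iew}.
\end{proof}

\begin{proposition}[Complete monotonicity]\label{prop:cm2}
For every integer $N\ge N_p$, the function
\begin{equation}\label{eq:Phi2}
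\Phi(\Th)=\big(|\Th|\tr\Th^{-1}\big)^{-N/2}\exp\big(-1/\tr\Th^{-1}\big)
\end{equation}
is completely monotone.
\end{proposition}
\begin{proof}
Let $\psi_\varepsilon(\bG)$ be the probability that the kernel of Lemma~\ref{lem:trace}, applied to $\bG$, returns a vector with squared norm in $[1,1+\varepsilon]$. For $\M M=(2\Th)^{-1}$, this squared norm is a gamma variable with shape $N/2$ and scale $\tau=\tr\Th^{-1}$. Thus
\[
\frac{\pi^{-Np/2}}{\varepsilon}\int e^{-\tr(\Th\bG\bG^\top)}\psi_\varepsilon(\bG)\,d\bG
=\frac{(|\Th|\tau)^{-N/2}}{\varepsilon\,\Gamma(N/2)}\int_1^{1+\varepsilon}y^{N/2-1}e^{-y/\tau}dy.
\]
The left side is completely monotone, and the right side tends to $\Phi(\Th)/\Gamma(N/2)$ as $\varepsilon\to0$.
\end{proof}

\begin{proposition}[Necessity]\label{prop:nec2}
If $\EW(n,h)\succeq\EW^{-1}(m,g)$, then $k=n-(p-1)m$ is positive and~\eqref{eq:w} holds.
\end{proposition}
\begin{proof}
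We differentiate~\eqref{eq:key} in one eigenvalue of $\Th$ and send the others to infinity. See Appendix~\ref{app:iew}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Necessity is Proposition~\ref{prop:nec2}. Conversely, let $k>0$ and $N=n+m=mp+k$. Then $N>p^2$, so $N\ge N_p$ is automatic when $p\le11$. Since $a-(p-1)N/2=k/2$, the function~\eqref{eq:Phi2} satisfies
\[
\int_0^\infty\Phi(t\Th)t^{a+z-1}dt=\Gamma(k/2+z)\,|\Th|^{-N/2}(\tr\Th^{-1})^{(k-N)/2+z}.
\]
This is~\eqref{eq:Phi}, so Proposition~\ref{prop:cm2} and Lemma~\ref{lem:suff} give the conversion.
\end{proof}

\section{Examples and sample generation}\label{sec:ex}

\subsection{The $t$- and Kotz models}

Let $t\mathcal W(n,\nu)$ be the $t$-Wishart family, whose modular is $\nu\chi^2_{np}/\chi^2_\nu$, and let $t\mathcal W^{-1}(n,\nu)$ be its inverse counterpart. The value $\nu=\infty$ gives the Wishart family $\mathcal W(n)$ and the Inverse Wishart family. For $0<\delta<np$, let $\mathcal{KW}_\delta(n)$ be the Kotz Wishart family with generator $h(t)\propto t^{-\delta/2}e^{-t/2}$. Its modular is $\chi^2_{np-\delta}$. It describes Gaussian columns whose covariance is multiplied by a common $\Bet((np-\delta)/2,\delta/2)$ variable.

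\begin{corollary}\label{cor:ex}
Let $\nu,\nu'\in(0,\infty]$.
\begin{itemize}
\item[(a)] $t\mathcal W(n,\nu)\succeq t\mathcal W(m,\nu')$ if and only if $m\le n$ and $\nu'\le\nu$.
\item[(b)] Assume $p\le11$ or $n+m\ge N_p$. Then $t\mathcal W(n,\nu)\succeq t\mathcal W^{-1}(m,\nu')$ if and only if $\nu'\le n-(p-1)m$ and $\nu\ge mp$.
\item[(c)] No Elliptical Wishart family can be converted into an Inverse Wishart family, however large $n$ is.
\item[(d)] $\mathcal{KW}_\delta(n)\succeq\mathcal W(m)$ if and only if $n-m\ge\max(p+1,\,p-1+\delta)$.
\end{itemize}
\end{corollary}
\begin{proof}
See Appendix~\ref{app:ex}.
\end{proof}

The electroencephalographic data in~\cite{ABP} have $p=8$ and $n=768$. For these sizes and any generator, Theorem~\ref{thm:main}(ii) shows that some Inverse Elliptical Wishart family with $109$ degrees of freedom is attainable, and that none with $110$ is.

\subsection{Removing a shared scale}

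The case $\delta=2$, $n=m+p+1$ of Corollary~\ref{cor:ex}(d) is realized by Algorithm~\ref{alg}.

\begin{algorithm}
\caption{Exact Wishart matrix from a Kotz Wishart matrix with unknown center}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} $\bS$ from $\mathcal{KW}_2(n)$ with center $\Sig$, where $m=n-p-1\ge p$
\State \textbf{Output:} a Wishart matrix with $m$ degrees of freedom and center $\Sig$
\State Draw the matrix beta variable $\bC$, with density proportional to $|\bC|^{(m-p-1)/2}$ on $\M0\prec\bC\prec\bI$
\State With probability $mp/(np-2)$, divide $\bC$ by its largest eigenvalue
\State Return $\bS^{1/2}\bC\bS^{1/2}$
\end{algorithmic}
\end{algorithm}

It can be checked directly. Put $q=mp/2$ and $b=a-1$. By homogeneity, the matrix beta variable is $\xi\bar\bC$, where its largest eigenvalue $\xi\sim\Bet(q,1)$ is independent of $\bar\bC$. The algorithm uses $Z\bar\bC$, with
\[
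E[Z^z]=\frac qb+\Big(1-\frac qb\Big)\frac q{q+z}=\frac{q(b+z)}{b(q+z)}.
\]
Now $\bS\eqd\tau\M W$, with $\M W$ Wishart and $\tau\sim\Bet(b,1)$ independent. Hence $\tau Z\eqd\xi$. The output therefore has the law of $\M W^{1/2}(\xi\bar\bC)\M W^{1/2}$, which is Wishart with $m$ degrees of freedom~\cite[Section~3.3]{Muirhead}.

\section{Conclusion and Perspectives}\label{sec:conc}

The comparison of two Elliptical Wishart families reduces to a factorization of scalar variables, in which the matrix structure enters through the single integer $k$. The same holds between the direct and inverse families, apart from the pairs with $p\ge12$ and $mp<n+m<N_p$, where only necessity is proved. Extending Lemma~\ref{lem:trace} to all $N>p^2$ would settle these pairs. It would also be useful to treat complex matrices, and to measure the error of the best approximate conversion when no exact one exists.

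\appendix
\section{Conversions of Elliptical Wishart and Inverse Elliptical Wishart}

\subsection{Elliptical Wishart target}\label{app:ew}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:cm1}}]
Put $\eta=(d-p-1)/2\ge0$. Let $\mathcal C$ be the cone of functions on $(0,\infty)$ of the form $t\mapsto\int_{[0,t)}(t-s)^\eta\rho(ds)$, with $\rho$ a positive measure.

\emph{Step 1: $\mathcal C$ is stable under multiplication by $(t+x)^\eta$, for $x>0$.} This is a product property of multiply monotone functions, in the spirit of~\cite{Williamson}. It is trivial for $\eta=0$, so let $\eta>0$. The Legendre function $L(s)={}_2F_1(-\eta,\eta+1;1;-s)$ is analytic on $(-1,\infty)$ and satisfies
\[
L(0)=1,\qquad\big(s(1+s)L'(s)\big)'=\eta(\eta+1)L(s).
\]
For $s>0$, $L'$ stays positive as long as $L$ does. Hence $L'>0$ on $(0,\infty)$. Next,
\begin{equation}\label{eq:leg}
u^\eta(1+u)^\eta=u^\eta+\int_0^u(u-s)^\eta L'(s)\,ds,\qquad u>0.
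\end{equation}
For $u<1$, this follows by termwise integration, since $\int_0^u(u-s)^\eta s^{j-1}ds=u^{\eta+j}(j-1)!/(\eta+1)_j$. After division by $u^\eta$, the integral becomes $u\int_0^1(1-s)^\eta L'(us)ds$. Both sides are then analytic in $u$, which proves~\eqref{eq:leg} for all $u>0$.

For $s_0\ge0$, take $u=(t-s_0)/(s_0+x)$ in~\eqref{eq:leg}. This expresses $(t-s_0)_+^\eta(t+x)^\eta$ as a positive mixture of the functions $(t-s)_+^\eta$, $s\ge s_0$. The mixing measure is measurable in $(s_0,x)$, and integration in $s_0$ completes the step.

\emph{Step 2.} Write $\bX\in\Spp$ as $\bX_0+t\bI$, where $t$ is its smallest eigenvalue. This change of variables is a shear in the direction $\bI$. Therefore $d\bX=\sigma(d\bX_0)\,dt$ for a positive measure $\sigma$ on the matrices of $\mathcal S_p^+$ of rank $p-1$. If $x_1,\dots,x_{p-1}$ are the positive eigenvalues of $\bX_0$, repeated use of Step~1 gives
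\[
|\bX_0+t\bI|^\eta=t^\eta\prod_{j<p}(t+x_j)^\eta=\int_{[0,t)}(t-s)^\eta\rho_{\bX_0}(ds),
\]
with $\rho_{\bX_0}\ge0$ measurable in $\bX_0$. Insert this in~\eqref{eq:riesz} and integrate in $t$ first:
\[
\Gamma_p(d/2)\,|\Th|^{-d/2}=\frac{\Gamma(\eta+1)}{(\tr\Th)^{\eta+1}}\iint e^{-\tr(\Th(\bX_0+s\bI))}\rho_{\bX_0}(ds)\,\sigma(d\bX_0).
\]
Since $\eta+1=(d-p+1)/2$, the result follows.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:nec1}}]
Let $\mu$ satisfy~\eqref{eq:key}, and put $d=n-m$. The case $z=0$ shows that $t\mapsto F_0(\diag(t,1,\dots,1))$ is nonincreasing. If $d<0$, this positive function tends to $0$ as $t\to0$, which is impossible. So $d\ge0$.

\emph{Step 1: localization.} Let $\mu_1$ be the translate of $R_d$ by $\bI$. It represents the function~\eqref{eq:Phi1} with $k$ replaced by $mp$. Comparing~\eqref{eq:muPhi} for this function with~\eqref{eq:key}, we get, for $z\in U$,
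\[
c\,w_{mp}(z)\int\tr(\Th\bX)^{-a-z}\mu_1(d\bX)=\int\tr(\Th\bX)^{-a-z}\mu(d\bX),\qquad c=\frac{\Gamma(a)}{\Gamma(mp/2)}.
\]
Differentiate repeatedly at $\Th=\bI$, noting that $(a+z)_j\ne0$. The finite complex measures
\[
c\,w_{mp}(z)(\tr\bX)^{-a-z}\mu_1(d\bX)\qquad\text{and}\qquad(\tr\bX)^{-a-z}\mu(d\bX)
\]
thus agree on polynomials in $\bX/\tr\bX$. As this matrix lies in a compact set, they agree on all its bounded Borel functions.

Write $\bX=\bar\bX/t$, where $1/t$ is the smallest eigenvalue of $\bX$. The eigenvalues of $\bar\bX$ are $x_1\ge\dots\ge x_p=1$. Let $A$ be a bounded Borel set with $\mu_1(\bar\bX\in A)>0$. The test function $\mathbf 1_A(\bar\bX)(\tr\bar\bX)^{a+z}$ gives
\[
c\,w_{mp}(z)\int_{\bar\bX\in A}t^{a+z}\mu_1(d\bX)=\int_{\bar\bX\in A}t^{a+z}\mu(d\bX).
\]
Divide this identity by its value at $z=0$. We obtain
\begin{equation}\label{eq:loc}
w_{mp}(z)\,E[\tau_A^z]\in\mathcal M_U,
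\end{equation}
where $\tau_A$ has the law of $t$ under the probability proportional to $\mathbf 1_A(\bar\bX)t^a\mu_1(d\bX)$.

\emph{Step 2: $d<p$.} The measure $R_d$ is carried by singular matrices, so $\tau_A=1$. Then~\eqref{eq:loc} is~\eqref{eq:w} with $k=mp$.

\emph{Step 3: $d\ge p$.} Now $\mu_1$ has density proportional to $|\bX-\bI|^\eta$ on $\{t<1\}$, with $\eta=(d-p-1)/2$. Lebesgue measure is the product of $t^{-p(p+1)/2-1}dt$ and a measure in $\bar\bX$. Since $a-p\eta-p(p+1)/2=mp/2$, the density of $\tau_A$ given $\bar\bX$ is proportional to
\begin{equation}\label{eq:cond}
t^{mp/2-1}(1-t)^\eta\prod_{j<p}(1-t/x_j)^\eta,\qquad0<t<1.
\end{equation}

If $d=p$, then $\eta=-1/2$, and we take $A=\{x_1\le1+\varepsilon\}$. On any interval $(0,t_0)$ with $t_0<1$, the function~\eqref{eq:cond} is at most $(1-t_0)^{-p/2}$. As $p\ge2$, its total integral is at least
\[
\int_0^1t^{mp/2-1}(1-t)^{-1/2}\Big(1-\frac t{1+\varepsilon}\Big)^{-1/2}dt,
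\]
which tends to infinity as $\varepsilon\to0$. So $\tau_A\to1$ in probability, and Lemma~\ref{lem:levy} gives $w_{mp}\in\mathcal M_U$.

If $d>p$, take $A=\{1/\varepsilon\le x_{p-1}\le x_1\le2/\varepsilon\}$. The product in~\eqref{eq:cond} tends uniformly to $1$, so the law of $\tau_A$ converges to $\Bet(mp/2,\eta+1)$. Since $mp/2+\eta+1=k/2$, the functions~\eqref{eq:loc} converge to
\[
w_{mp}(z)\frac{(mp/2)_z}{(k/2)_z}=w_k(z).
\]
Lemma~\ref{lem:levy} gives $w_k\in\mathcal M_U$.
\end{proof}

\subsection{Inverse Elliptical Wishart target}\label{app:iew}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:trace}}]
For $p\ge1$, let $\mathcal A_p$ be the set of integers $N\ge p$ for which such a kernel exists. Clearly $\mathcal A_1$ contains all positive integers. We prove that $r_p\in\mathcal A_p$ and that $\mathcal A_p+\mathcal A_p\subset\mathcal A_{p+1}$. Since $N_1=1$ and $N_{p+1}=N_p+r_p$, the lemma follows by induction.

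\emph{Step 1: $r_p\in\mathcal A_p$.} By the Hurwitz--Radon theorem~\cite{Shapiro}, there are real square matrices $\M J_1,\dots,\M J_p$ of size $r_p\ge p$ such that $\M J_i\M J_j^\top+\M J_j\M J_i^\top=2\delta_{ij}\M I$. Clifford matrices are used in a related way for determinantal representations in~\cite{NT}. If $\M g_1^\top,\dots,\M g_p^\top$ are the rows of the data matrix, the Gaussian vector $\sum_j\M J_j\M g_j$ has covariance $\sum_{i,j}M_{ij}\M J_i\M J_j^\top=(\tr\M M)\M I$.

\emph{Step 2: data with a mean of rank one.} Let $\Lambda$ be a kernel for $N\in\mathcal A_p$. By first multiplying the data $\bG$ on the right by a Haar orthogonal matrix, we may assume that $\Lambda(\bG,\cdot)$ depends only on $\bG\bG^\top$. Let $\bH$ be uniform among $p\times N$ matrices with orthonormal rows. For $\M x\in\R^N$, consider
\[
\int e^{i\M x^\top\M y}\Lambda(\bG,d\M y)\qquad\text{and}\qquad E_{\bH}\big[e^{i\|\M x\|\tr(\bH\bG^\top)}\big].
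\]
Both are bounded functions of $\bG\bG^\top$. Both have expectation $e^{-\|\M x\|^2\tr\M M/2}$ when the columns of $\bG$ are independent $\mathcal N_p(\M0,\M M)$ vectors. By completeness of the Wishart family, they coincide for Lebesgue almost every $\bG$.

Now add a deterministic mean $\M\beta\M v^\top$ to $\bG$. The expectation of the second function becomes
\[
e^{-\|\M x\|^2\tr\M M/2}\,E\big[e^{i\|\M x\|\M\beta^\top\bH\M v}\big].
\]
The vector $\bH^\top\M\beta$ is uniform on the sphere of radius $\|\M\beta\|$. The output of $\Lambda$ therefore has the law of
\begin{equation}\label{eq:nc}
\|\M\beta\|\,\|\M v\|\,\M u+(\tr\M M)^{1/2}\M\zeta,
\end{equation}
where $\M u$ is uniform on the unit sphere and $\M\zeta$ is an independent standard Gaussian vector.

\emph{Step 3: $\mathcal A_p+\mathcal A_p\subset\mathcal A_{p+1}$.} Let $N=N'+N''$ with $N',N''\in\mathcal A_p$, and take $N$ centered Gaussian columns with covariance $\M M\in\mathcal S_{p+1}^{++}$. Let $\M g^\top$ be the first row, so that $\M g\sim\mathcal N_N(\M0,M_{11}\M I)$. By Gaussian regression, the other rows form a matrix $\bG=\M\beta\M g^\top+\M E$. The columns of $\M E$ are independent $\mathcal N_p(\M0,\M M')$ vectors, independent of $\M g$, and
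\[
\tr\M M=M_{11}(1+\|\M\beta\|^2)+\tr\M M'.
\]
Multiply the data on the right by an orthogonal matrix, depending only on $\M g$, that turns the first row into $\|\M g\|\M e_1^\top$. Given $\M g$, the first $N'$ columns of $\bG$ now have mean $\|\M g\|\M\beta\M e_1^\top$. The last $N''$ columns are centered and independent of them.

Apply the kernels of Step~2 to the two blocks, obtaining $\M y'$ and $\M y''$. Form the vector $(\M y',\,\M y''+\|\M g\|\M e_1)\in\R^N$. By~\eqref{eq:nc}, it is distributed as the sum of a vector of norm $\|\M g\|(1+\|\M\beta\|^2)^{1/2}$ and an independent $\mathcal N_N(\M0,(\tr\M M')\M I)$ vector. A final Haar rotation makes the first term $\mathcal N_N(\M0,M_{11}(1+\|\M\beta\|^2)\M I)$, and preserves the law and the independence of the second. The result is $\mathcal N_N(\M0,(\tr\M M)\M I)$, and none of the operations depends on $\M M$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:nec2}}]
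Let $\mu$ satisfy~\eqref{eq:key}. Put $N=n+m$ and $\Th_{t,L}=\diag(t,L,\dots,L)$. Since $k=N-mp$,
\[
L^{(p-1)N/2}F_z(\Th_{t,L})=t^{-k/2-z}\Big(1+\frac{(p-1)t}L\Big)^{-mp/2+z}.
\]
As $L\to\infty$, this converges to $t^{-k/2-z}$ together with all its derivatives in $t$. Apply $(-\partial_t)^j$ to~\eqref{eq:key} at $t=1$. This gives
\begin{equation}\label{eq:der}
E[T^z]\big((k/2+z)_j+o(1)\big)=E[\Q^z]\,(a+z)_j\,D_{j,L}(z),
\end{equation}
where
\[
D_{j,L}(z)=L^{(p-1)N/2}\int X_{11}^j\tr(\Th_{1,L}\bX)^{-a-j-z}\mu(d\bX).
\]
The function $D_{j,L}$ is the Mellin transform of a finite positive measure. In particular, $|D_{j,L}(z)|\le D_{j,L}(0)$.

For $j=1$ and $z=0$, \eqref{eq:der} gives $D_{1,L}(0)\to k/(2a)$, so $k\ge0$. If $k=0$, then $D_{1,L}(z)\to0$ for all $z$, and~\eqref{eq:der} gives $zE[T^z]=0$. This fails for small $z\ne0$. Hence $k>0$.

Letting $L\to\infty$ in $D_{j,L}(z)/D_{j,L}(0)$ and using Lemma~\ref{lem:levy}, we find that
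\[
\frac{E[T^z]}{E[\Q^z]}\;\frac{(k/2+z)_j}{(k/2)_j}\;\frac{(a)_j}{(a+z)_j}\in\mathcal M_U\qquad\text{for every }j.
\]
For $x>0$, Stirling's formula gives $(x+z)_j/(x)_j\sim j^z/(x)_z$ as $j\to\infty$. These functions therefore converge to $w_k$, and Lemma~\ref{lem:levy} gives~\eqref{eq:w}.
\end{proof}

\section{Examples}\label{app:ex}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:ex}}]
If $Y$ divides $T$ and $s$ is real, then $E[T^s]<\infty$ implies $E[Y^s]<\infty$. The ratio $\chi^2_u/\chi^2_v$ has a moment of order $s$ exactly when $-u/2<s<v/2$. Also, $\chi^2_u$ divides $\chi^2_{u'}$ when $u'\le u$, the other factor being a beta variable. It follows that
\[
\chi^2_u/\chi^2_v\ \text{ divides }\ \chi^2_{u'}/\chi^2_{v'}\quad\Longleftrightarrow\quad u'\le u\ \text{ and }\ v'\le v.
\]
This remains true for infinite indices, if $\chi^2_\infty$ is read as a constant.

For a $t$-Wishart source, $\Q_{(k)}$ is a constant multiple of $\chi^2_k/\chi^2_\nu$. Taking $(u',v')=(mp,\nu')$ gives (a), since $k\ge mp$. Taking $(u',v')=(\nu',mp)$ gives (b). For (c), note that $T=1/\chi^2_{mp}$ has moments of all negative orders, whereas $E[\Q_{(k)}^{-k/2}]=\infty$ for $0<k<np$.

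For (d), Theorem~\ref{thm:main} requires $m\le n$ and that
\[
w_k(z)=\frac{(q)_z\,(b+\delta/2)_z}{(k/2)_z\,(b)_z},\qquad q=\frac{mp}2,\quad b=\frac{np-\delta}2,
\]
be the Mellin transform of a probability. By Stirling's formula, $|w_k(z)|$ has order $|z|^{(mp+\delta-k)/2}$ at infinity. So $k\ge mp+\delta$ is necessary, and by~\eqref{eq:k} this is the stated inequality.

Conversely, let $k\ge mp+\delta$. Then $b\ge q$, because $k\le np$. The ratio $(q+\delta/2)_z/(k/2)_z$ is the transform of a beta variable or of the constant $1$. By Malmst\'en's formula for $\log\Gamma$, the remaining factor of $w_k$ is
\[
\frac{(q)_z\,(b+\delta/2)_z}{(q+\delta/2)_z\,(b)_z}
=\exp\int_0^\infty(e^{-zx}-1)\frac{(e^{-qx}-e^{-bx})(1-e^{-\delta x/2})}{x(1-e^{-x})}\,dx.
\]
The fraction under the integral is nonnegative and integrable. This factor is therefore the Mellin transform of $e^{-Y}$ for a compound Poisson variable $Y$.
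\end{proof}

\end{document}
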